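\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LF}{\mathscr{L}_F}
\newcommand{\Imin}{IG_{m;\mathrm{min}}}
\newcommand{\Imax}{IG_{m;\mathrm{max}}}
\newcommand{\Tmin}{\widehat{{}_iIG}_{m;\mathrm{min}}}
\newcommand{\Tmax}{\widehat{{}^iIG}_{m;\mathrm{max}}}

\title{\bf A short proof of unbiasedness for extended Gini index estimators under gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vila and Saulo found integral formulas for the expectations of the extended lower and upper Gini index estimators, and deduced that both estimators are unbiased for gamma populations. In this note, we prove the unbiasedness by rescaling the sample and applying the inequality $e^u\geqslant 1+u$. The argument needs no integral representation of the estimators, no independence between the sample sum and the proportions, and no interchange of limits or integrals. We also give a brief proof of the integral formulas, valid for every non-negative population.
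\end{abstract}

\noindent{\small{\bfseries Keywords.} Gamma distribution, extended lower and upper Gini indices, scale invariance, unbiased estimator.}\\
{\small{\bfseries Mathematics Subject Classification (2020).} 60E05 $\cdot$ 62E15 $\cdot$ 62F10.}

\section{Introduction}

Income inequality is commonly measured by dividing an average gap between incomes by the mean income. The sample version of such an index is a ratio of two dependent statistics, so it is usually biased; see \citet{Deltas2003} for the Gini coefficient. Gamma populations are an exception: \citet{Baydil2025} showed that, for them, the sample Gini coefficient has no bias at any sample size.

\citet{VilaSaulo2025} carried this result over to the extended lower and upper Gini indices, which split the $m$th Gini index of \citet{Gavilan2024} into two parts. Their main result has two components. The first (their Theorem~3.5) expresses the expectation of each estimator through Laplace transforms of the population. The second (their Corollaries~3.6 and~3.7) evaluates these expressions for the gamma law and concludes that the estimators are unbiased.

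Two shorter routes to this kind of unbiasedness are known. \citet{delaPena2025} write the expectation of a ratio as an integral over exponentially tilted populations, and compute that integral for the Gini coefficient of a gamma sample. \citet{Shih2025} instead invokes the independence of the sum and the proportions of a gamma sample \citep{Lukacs1955,Mosimann1962}. The latter method was applied to linear order-statistic indices by \citet{VilaSaulo2026}, and to symmetric homogeneous kernels by \citet{Vila2026}. Both routes adapt readily to the extended indices, and they are the simplest that we know of.

In this note, we show that neither auxiliary result is required. Let $T$ be one of the two estimators and let $S$ be the sample sum. Unbiasedness amounts to the single equation $\E[TS]=\E[T]\,\E[S]$. Dividing the sample by $c>0$ leaves $T$ unchanged and multiplies the gamma density by an exponential factor. Replacing the exponential by its tangent line gives an elementary function of $c$ with a maximum at $c=1$, and the vanishing of its derivative there is the desired equation.

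The equation itself is an instance of a classical fact, the orthogonality of ancillary statistics to the score (see Remark~\ref{rem-credit}). Our contribution is its direct use here, through an argument with no regularity conditions to verify. We also prove the general expectation formulas, so that both components of the main result of \citet{VilaSaulo2025} are obtained in full. That proof is a streamlining of theirs rather than a new method: it uses the same two elementary integrals, but treats both estimators with one application of Tonelli's theorem and under weaker hypotheses.

Section~\ref{sec:02} recalls the indices and their values under the gamma law. Section~\ref{sec:03} contains the two proofs and a comparison with earlier ones. Section~\ref{sec:04} works out two examples, and Section~\ref{sec:05} closes the note.

\section{Extended Gini indices and their gamma characterizations}\label{sec:02}

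Throughout, $X_1,X_2,\ldots$ are independent copies of a non-negative random variable $X$ with distribution function $F$, and $m\geqslant2$ is an integer. Write
\[
X_{1:m}=\min\{X_1,\ldots,X_m\},\qquad X_{m:m}=\max\{X_1,\ldots,X_m\}.
\]
When $\mu=\E[X]\in(0,\infty)$, the extended lower and upper Gini indices are
\begin{equation}\label{indices}
\Imin=\frac{\E[X_i-X_{1:m}]}{m\mu},\qquad
\Imax=\frac{\E[X_{m:m}-X_i]}{m\mu}.
\end{equation}
They are finite because $X_{m:m}\leqslant X_1+\cdots+X_m$, and they are the same for every $i\in\{1,\ldots,m\}$.

For $\alpha,\lambda>0$, the law $\mathrm{Gamma}(\alpha,\lambda)$ has density $\lambda^\alpha x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$ on $(0,\infty)$ and mean $\alpha/\lambda$. We put $\gamma(\alpha,v)=\int_0^v x^{\alpha-1}e^{-x}\dd x$. The next formulas are due to \citet{VilaSaulo2025}. They serve only to make the values of the indices explicit.

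\begin{proposition}\label{prop-values}
If $X\sim\mathrm{Gamma}(\alpha,\lambda)$, then
\begin{align}
\Imin&=\frac1m\left[1-\frac1\alpha\int_0^\infty\left\{1-\frac{\gamma(\alpha,v)}{\Gamma(\alpha)}\right\}^m\dd v\right],\label{value-min}\\
\Imax&=\frac1m\left[\frac1\alpha\int_0^\infty\left\{1-\frac{\gamma^m(\alpha,v)}{\Gamma^m(\alpha)}\right\}\dd v-1\right].\label{value-max}
\end{align}
\end{proposition}

\begin{proof}
Replacing $X$ by $\lambda X$ does not affect \eqref{indices}, so we may take $\mu=\alpha$ and $F(v)=\gamma(\alpha,v)/\Gamma(\alpha)$. The means of $X_{1:m}$ and $X_{m:m}$ are the integrals over $(0,\infty)$ of their survival functions, $(1-F)^m$ and $1-F^m$.
\end{proof}

\section{Expectation and unbiasedness of the estimators}\label{sec:03}

Fix $n\geqslant m$ and $i\in\{1,\ldots,m\}$, and let $S=X_1+\cdots+X_n$. The estimators of \citet{VilaSaulo2025} are
\begin{align}
\Tmin&=\frac nm\binom nm^{-1}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}
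\frac{X_{j_i}-\min\{X_{j_1},\ldots,X_{j_m}\}}{S},\label{est-min}\\
\Tmax&=\frac nm\binom nm^{-1}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}
\frac{\max\{X_{j_1},\ldots,X_{j_m}\}-X_{j_i}}{S}.\label{est-max}
\end{align}
Their paper writes the constant in the equivalent form $(m-1)!/\{(n-1)\cdots(n-m+1)\}$. We set $0/0=0$, which matters only if $X$ has an atom at zero. Every ratio in the sums lies in $[0,1]$, so both estimators take values in $[0,n/m]$.

The two theorems below are proved independently of each other. In the first, $\LF(z)=\E[e^{-zX}]$, and $\E^m[\,\cdot\,]$ stands for $(\E[\,\cdot\,])^m$.

\begin{theorem}[Expectation formulas]\label{thm-general}
For every non-negative random variable $X$,
\begin{multline*}
\E\big[\Tmin\big]=\frac nm\bigg[\int_0^\infty\E[Xe^{-zX}]\,\LF^{n-1}(z)\dd z\\
-\int_0^\infty\!\!\int_0^\infty\E^m\big[\one_{\{X\geqslant t\}}e^{-zX}\big]\dd t\;\LF^{n-m}(z)\dd z\bigg]
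\end{multline*}
and
\begin{multline*}
\E\big[\Tmax\big]=\frac nm\bigg[\int_0^\infty\!\!\int_0^\infty
\Big\{\LF^m(z)-\E^m\big[\one_{\{X\leqslant t\}}e^{-zX}\big]\Big\}\dd t\;\LF^{n-m}(z)\dd z\\
-\int_0^\infty\E[Xe^{-zX}]\,\LF^{n-1}(z)\dd z\bigg].
\end{multline*}
Each integral with respect to $z$ has a value in $[0,1]$.
\end{theorem}

\begin{proof}
The vector $(X_{j_1},\ldots,X_{j_m},S)$ has the same law as $(X_1,\ldots,X_m,S)$. Hence the two expectations are
\begin{equation}\label{reduction}
\frac nm\big\{\E[X_i/S]-\E[X_{1:m}/S]\big\}
\quad\text{and}\quad
\frac nm\big\{\E[X_{m:m}/S]-\E[X_i/S]\big\}.
\end{equation}
If $0\leqslant Y\leqslant S$, then $Y/S$ is the integral of $e^{-zS}$ over the strip $0<t<Y$, $z>0$. By Tonelli's theorem,
\begin{equation}\label{strip}
1\geqslant\E[Y/S]=\int_0^\infty\E[Ye^{-zS}]\dd z
=\int_0^\infty\!\!\int_0^\infty\E\big[\one_{\{Y>t\}}e^{-zS}\big]\dd t\dd z,
\end{equation}
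and the same holds with $Y\geqslant t$ in place of $Y>t$. Since $e^{-zS}=\prod_{k=1}^ne^{-zX_k}$, independence gives
\begin{align*}
\E[X_ie^{-zS}]&=\E[Xe^{-zX}]\,\LF^{n-1}(z),\\
\E\big[\one_{\{X_{1:m}\geqslant t\}}e^{-zS}\big]&=\E^m\big[\one_{\{X\geqslant t\}}e^{-zX}\big]\,\LF^{n-m}(z),\\
\E\big[\one_{\{X_{m:m}>t\}}e^{-zS}\big]&=\LF^n(z)-\E^m\big[\one_{\{X\leqslant t\}}e^{-zX}\big]\,\LF^{n-m}(z).
\end{align*}
Thus \eqref{strip} turns the terms of \eqref{reduction} into the stated integrals.
\end{proof}

\begin{remark}
Theorem~3.5 of \citet{VilaSaulo2025} is the above statement under the further assumptions that $X$ is absolutely continuous, that $0<\mu<\infty$, and that the integrals converge. Writing $1/S$ as a Laplace integral is a standard device, used for the Gini coefficient by \citet{Baydil2025}. \citet{delaPena2025} review its history and also allow atoms.
\end{remark}

We turn to gamma populations.

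\begin{theorem}[Unbiasedness]\label{thm-gamma}
If $X\sim\mathrm{Gamma}(\alpha,\lambda)$, then, for all $n\geqslant m\geqslant2$ and $i=1,\ldots,m$,
\[
\E\big[\Tmin\big]=\Imin,\qquad \E\big[\Tmax\big]=\Imax.
\]
In particular, these expectations are given by \eqref{value-min} and \eqref{value-max}.
\end{theorem}

\begin{proof}
Let $T$ be either estimator and let $I$ be the corresponding index. Multiplication by $S$ clears the denominators in \eqref{est-min} and \eqref{est-max}, and each numerator has mean $m\mu I$ by \eqref{indices}. Hence $\E[TS]=n\mu I$, that is, $\lambda\E[TS]=n\alpha I$.

The sample has a density $f(x)$ proportional to $(x_1\cdots x_n)^{\alpha-1}e^{-\lambda s}$ on $(0,\infty)^n$, where $s=x_1+\cdots+x_n$. For $c>0$, the sample divided by $c$ therefore has density
\[
c^nf(cx)=c^{n\alpha}e^{(1-c)\lambda s}f(x).
\]
This division does not change $T$. Since $T\geqslant0$ and $e^u\geqslant1+u$, we get
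\begin{equation}\label{key}
\E[T]=c^{n\alpha}\,\E\big[Te^{(1-c)\lambda S}\big]
\geqslant c^{n\alpha}\big\{\E[T]+(1-c)\,n\alpha I\big\},\qquad c>0.
\end{equation}
The right-hand side equals $\E[T]$ at $c=1$, so it has a maximum there. Its derivative at $c=1$, which is $n\alpha(\E[T]-I)$, must then be zero.
\end{proof}

\begin{corollary}\label{cor-sum}
For gamma populations, $\Tmin+\Tmax$ is an unbiased estimator of the $m$th Gini index $\E[X_{m:m}-X_{1:m}]/(m\mu)$.
\end{corollary}

\begin{proof}
Add the two identities of Theorem~\ref{thm-gamma}.
\end{proof}

\begin{remark}
Theorem~\ref{thm-gamma} and Corollary~\ref{cor-sum} are Corollaries~3.6--3.7 and Proposition~3.10 of \citet{VilaSaulo2025}. The case $m=2$ of Corollary~\ref{cor-sum} is the theorem of \citet{Baydil2025}.

Moreover, \eqref{key} holds for any bounded, non-negative, scale-invariant statistic $T$ if we define $I=\E[TS]/(n\mu)$. So the same proof applies when the kernel in \eqref{indices} and \eqref{est-min} is replaced by any measurable $g$ that is homogeneous of degree one and satisfies $0\leqslant g(x)\leqslant C(x_1+\cdots+x_m)$ for some constant $C$. This gives Theorem~3.1 of \citet{Vila2026}, whether or not $g$ is symmetric.
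\end{remark}

\begin{remark}\label{rem-credit}
The ideas behind \eqref{key} are classical. The equality says that an exponential tilt of a gamma law is a rescaling of it, a fact that also underlies Corollary~2 of \citet{delaPena2025}. The conclusion says that the ancillary statistic $T$ is uncorrelated with the score $n\alpha/\lambda-S$ of the rate parameter. Such identities are usually obtained by differentiating under the integral sign, as in the proof of the information inequality \citep[Chapter~2]{Lehmann1998}. The tangent-line bound, familiar from the proofs of Jensen's and Gibbs' inequalities, replaces that step. The only function we differentiate is a linear combination of $c^{n\alpha}$ and $c^{n\alpha+1}$.
\end{remark}

Table~\ref{tab:comparison} lists what each proof of unbiasedness uses beyond linearity of expectation and the homogeneity of the kernel. The first two proofs represent $\E[T]$ as an integral over all tilts and then evaluate it. The third rests on the joint law of the sum and the proportions. The proof of Theorem~\ref{thm-gamma} starts from the gamma density and evaluates no integral other than the mean $\mu=\alpha/\lambda$.

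\begin{table}[htb]
\centering
\small
\caption{Ingredients of the proofs of unbiasedness under gamma distributions.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.4cm}p{5.9cm}p{5.6cm}}
\toprule
\textbf{Proof} & \textbf{Result needed beforehand} & \textbf{Remaining work}\\
\midrule
\citet{VilaSaulo2025} &
The double-integral formulas of Theorem~\ref{thm-general} &
Compute truncated Laplace transforms, change variables, integrate in $z$\\
\citet{delaPena2025} &
Representation of the mean of a ratio as an integral over tilted laws &
Identify the tilted law, insert the Laplace transform, integrate in $z$\\
\citet{Shih2025}; \citet{Vila2026} &
Independence of the sum and the proportions (by simplex coordinates, or by completeness and the theorem of \citealp{Basu1955}) &
Factor an expectation\\
Theorem~\ref{thm-gamma} &
$e^u\geqslant1+u$ &
Rescale the density, differentiate two powers of $c$\\
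\bottomrule
\end{tabular}
\end{table}

\section{Illustrative examples}\label{sec:04}

First take $X\sim\mathrm{Gamma}(2,1)$ and $m=3$, the setting simulated by \citet{VilaSaulo2025}. The survival function is $R(v)=(1+v)e^{-v}$, and the integrals of $R$, $R^2$ and $R^3$ over $(0,\infty)$ are $2$, $5/4$ and $26/27$. As $1-F^3=3R-3R^2+R^3$, we have $\E[X_{1:3}]=26/27$ and $\E[X_{3:3}]=347/108$. By Theorem~\ref{thm-gamma}, the lower and upper estimators have means exactly $14/81$ and $131/648$, for every $n\geqslant3$ and every $i$.

Next let $X$ be Bernoulli with parameter $p\in(0,1)$, and take $n=m=2$ and $i=1$. Theorem~\ref{thm-general} gives the mean of the lower estimator as
\[
\int_0^\infty pe^{-z}(1-p+pe^{-z})\dd z-\int_0^\infty p^2e^{-2z}\dd z=p(1-p).
\]
This agrees with a direct count, since the estimator is the indicator of $\{X_1=1,X_2=0\}$. The index equals $(1-p)/2$, so for this population the estimator is biased unless $p=1/2$.

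\section{Concluding remarks}\label{sec:05}

We have given self-contained proofs of the expectation formulas and of the gamma unbiasedness established by \citet{VilaSaulo2025}. The formulas follow from one application of Tonelli's theorem and hold for all non-negative populations. The unbiasedness does not depend on them: it is the first-order condition at $c=1$ in inequality \eqref{key}. Because that inequality makes no use of minima or maxima, it settles the lower index, the upper index and the other homogeneous Gini-type indices by a single argument.

\end{document}
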